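# A Relaxation-Time Lower Bound for Damped Score Operator Newton Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score operator Newton (SCONE) transport builds a map from a source distribution to a target by composing solutions of an elliptic PDE. We bound how far damping can improve it. We consider smooth positive densities on an interval or a flat torus of fixed dimension, exact PDE solves, and arbitrary nonnegative step sizes that keep each update invertible. For every target, the worst-case number of steps is at least the relaxation time $\tau$ of Langevin dynamics, up to a factor polynomial in the size of the scores and the Lipschitz constant of the target score. Up to such a factor and a logarithm of the accuracy, $\tau$ steps suffice in dimension one. In higher dimensions, $\tau^2$ steps suffice when the initial log-density ratio is bounded by a constant. For a standard Gaussian source and a mixture of $\mathcal N(\pm a,1)$ with fixed weights, both restricted to $[-5a,5a]$, optimal damping takes $e^{a^2/2+O(\log a)}$ steps if the weights differ, and polynomially many if they are equal.

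## 1 Introduction

Multimodality is a basic obstacle to sampling from a distribution $\nu$ given its score $q$. Langevin dynamics equilibrates on the time scale $\tau$, the reciprocal of the spectral gap of its generator, and $\tau$ is exponentially large in the height of the barriers between modes. Transport methods offer a possible way around this, since a map can move mass directly from one mode to another.

The SCONE method of Chandramoorthy, Schäfer and Marzouk [2023] computes such a map by Newton's method. Each update solves an elliptic PDE and therefore depends on the score throughout the domain. Those authors give a local convergence theorem with an unspecified radius, and report convergence in a few iterations on bimodal examples. They also observe that the plain scheme blows up when the modes have unequal weights, and they propose damping as a direction for future work.

Damping looks promising. In the formal limit of small steps, the error in the log-density decays like $e^{-t}$ for every target. This paper shows that the relaxation time returns once steps are counted.

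We work on an interval or a torus of dimension $d$, with exact solves and invertible updates. Let $B\ge2$ bound the source score, the target score and the derivative of the target score. Constants $C$ depend only on $d$. Our results are the following.

- **A lower bound for every target.** If the potential of the first Newton update has oscillation $\kappa\tau$, then $n$ steps reduce the total variation error by at most $B^Cn/(\kappa^2\tau)$, whatever the step sizes (Theorem 2). Every source, including the target itself, is within $\epsilon$ in score of a source with $\kappa\ge\epsilon/B^C$, for any $\epsilon\le1$.
- **Upper bounds.** A small constant step size gives convergence from every source. Accuracy $\varepsilon$ takes at most $B^C\tau\log(2/\varepsilon)$ steps if $d=1$. If $d\ge2$ and the initial log-density ratio is $O(1)$, it takes at most $B^C\tau^2\log(2/\varepsilon)$ steps (Theorem 3).
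- **A dichotomy for Gaussian mixtures.** In the bimodal test problem, with modes at $\pm a$ and $a\to\infty$, unequal weights cost $e^{a^2/2+O(\log a)}$ steps. Equal weights cost $a^{O(1)}$ steps (Theorem 4).

A large update must be damped heavily to be invertible, so the first step is short. The difficulty is to control the later ones. The direction is recomputed at each iteration, and a barely invertible step can distort the density without bound. One must exclude the possibility that a few such steps prepare a density from which long steps are allowed. Our main estimate does this by showing that the Newton potential changes slowly under every invertible schedule.

## 2 Damped score matching

Let $\Omega$ be the torus $\mathbb R^d/\mathbb Z^d$ or the interval $[0,1]$. The source $\mu$ and target $\nu$ have smooth positive densities $\rho_0$ and $\pi$, with scores $p=\nabla\log\rho_0$ and $q=\nabla\log\pi$. Fix $B\ge2$ with
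$$|p|\le B,\qquad |q|\le B,\qquad |\nabla q|\le B .$$
We write $X\lesssim Y$ for $X\le B^CY$, where $C$ depends only on $d$ and may change from line to line. The norm $\|\cdot\|_r$ refers to Lebesgue measure. We set $\nu(g)=\int g\,d\nu$ and $\operatorname{osc}g=\sup g-\inf g$. The Hölder seminorm of exponent $1/2$ is $[g]$, and $\|g\|_{0,1/2}=\|g\|_\infty+[g]$.

**Relaxation time:** The Langevin generator
$$\mathcal P=\Delta+q\cdot\nabla=\pi^{-1}\nabla\cdot(\pi\nabla\,\cdot\,)$$
is self-adjoint in $L^2(\nu)$, with Neumann conditions on the interval. The smallest nonzero eigenvalue of $-\mathcal P$ is denoted by $1/\tau$.

**Damped iteration:** Let $\mu_0=\mu$, let $\mu_n$ have density $\rho_n$ and score $p_n$, and put $f_n=\log(\rho_n/\pi)$. A step of size $h_n$ is
$$
\mathcal P\phi_n=f_n-\nu(f_n),\qquad v_n=\nabla\phi_n,\qquad S_n=\mathrm{Id}+h_nv_n,\qquad \mu_{n+1}=(S_n)_\sharp\mu_n. \tag{1}
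$$
For $h_n=1$ this is SCONE in its scalar form [Chandramoorthy et al., 2023, equation (14)]. On the interval, $v_n$ vanishes at the endpoints, as in the experiments of that paper. In higher dimensions we use the torus so that updates cannot leave the domain.

**Definition 1.** A step is *admissible* if $h_n\ge0$ and $S_n$ is a diffeomorphism of $\Omega$.

The score operator, which produces $p_{n+1}$ from $p_n$, is defined only for diffeomorphisms. We place no other restriction on the step sizes. They may come from a line search, or be optimized jointly in advance.

**Errors:** Since $f_n$ vanishes somewhere,
$$
\mathrm{TV}(\mu_n,\nu)=\nu\big((1-e^{f_n})_+\big)\le\|f_n\|_\infty\le\operatorname{osc}f_n\le\sqrt d\,\|p_n-q\|_\infty . \tag{2}
$$
A lower bound on $\operatorname{osc}f_n$ therefore bounds the score residual from below in every Hölder norm.

**Remark 1 (Extension to $\mathbb R^d$).** We regard functions on the torus as periodic functions on $\mathbb R^d$. On the interval we extend densities and potentials evenly, with period two. The potentials remain $C^2$, and $q$ remains bounded but may jump at the integers. The bound on $\nabla q$ is then used only along segments from $x$ to $S_n(x)$. These do not cross an integer, because an admissible $S_n$ is increasing and fixes the integers.

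## 3 Invertible Newton steps

### 3.1 The residual along a particle

Put $u_n=h_n\phi_n$ and $J_n=\det(I+\nabla^2u_n)\,(\pi\circ S_n)/\pi$. For an admissible step, the change of variables formula gives
$$
f_{n+1}\circ S_n=f_n-\log J_n=(1-h_n)f_n+h_n\nu(f_n)+Q_n, \tag{3}
$$
where
$$
Q_n=\big(\Delta u_n-\log\det(I+\nabla^2u_n)\big)-\big(\log\pi\circ S_n-\log\pi-q\cdot\nabla u_n\big). \tag{4}
$$
Without the quadratic remainder $Q_n$, a step with $h_n\le 1$ would multiply $\operatorname{osc}f_n$ by $1-h_n$.

A *trajectory* is a sequence with $X_{k+1}=S_k(X_k)$. Since the maps are bijective, every point is the $n$th term of some trajectory.

### 3.2 Consequences of invertibility

We measure the accumulated change in the potential by
$$\Sigma_n=\sum_{k<n}\operatorname{osc}(\phi_{k+1}-\phi_k).$$

**Lemma 1.** *An admissible step satisfies*
$$
\operatorname{osc}u_n\le d/2,\qquad |\nabla u_n|^2\le d,\qquad Q_n\ge-\tfrac B2|\nabla u_n|^2. \tag{5}
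$$
*If steps $0,\dots,n$ are admissible, then every trajectory satisfies*
$$
\sum_{k\le n}h_k|v_k(X_k)|^2\le2(\operatorname{osc}\phi_0+\Sigma_n). \tag{6}
$$

*Proof.* The symmetric matrix $I+\nabla^2u_n$ is nonsingular everywhere and positive definite at a minimum of $u_n$. It is therefore positive definite everywhere, and
$$u_n(y)\ge u_n(x)+\nabla u_n(x)\cdot(y-x)-\tfrac12|y-x|^2 .$$
Taking $x$ at a maximum gives the first bound in (5). Taking $y=S_n(x)$ gives
$$
u_n(S_n(x))-u_n(x)\ge\tfrac12|\nabla u_n(x)|^2, \tag{7}
$$
and hence the second. In (4), the first bracket is nonnegative and the second is at most $\frac B2|\nabla u_n|^2$ in absolute value. This gives the third.

Let $\chi_i=\phi_{i+1}-\phi_i$. By (7) and summation by parts,
$$
\begin{aligned}
\tfrac12\sum_{k\le n}h_k|v_k(X_k)|^2&\le\sum_{k\le n}\big(\phi_k(X_{k+1})-\phi_k(X_k)\big)\\
&=\phi_0(X_{n+1})-\phi_0(X_0)+\sum_{i<n}\big(\chi_i(X_{n+1})-\chi_i(X_{i+1})\big).
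\end{aligned}
$$
The last expression is at most $\operatorname{osc}\phi_0+\Sigma_n$. ∎

The lower bound will follow from an induction. While $\Sigma_n$ is small compared with $\operatorname{osc}\phi_0$, Lemma 1 forces short steps and keeps $f_n$ bounded below. While $f_n$ is bounded below, Lemma 3 will show that $\Sigma_n$ grows slowly.

### 3.3 Related work

The closest earlier results concern prescribed annealing paths. Máté and Fleuret [2023] observed that such paths can transfer mass abruptly between modes. Chemseddine et al. [2024] gave an analytic example in which the corresponding velocity becomes very large. The large first update in Section 6 has the same cause: a flux of order one must cross a region of low density. SCONE follows no prescribed path, so the size of one velocity field does not by itself bound its number of steps.

Chehab et al. [2024] proved exponential lower bounds for tempered Langevin dynamics on particular targets. McBride et al. [2026] analyze slow mixing of Wasserstein gradient flows on separated modes. These dynamics are slow already in continuous time. In contrast, preconditioning by $\mathcal P^{-1}$ can give continuous-time rates independent of the spectral gap [Chewi et al., 2020]. Other Newton methods on probability measures appear in Wang and Li [2020] and Li et al. [2026]. We know of no published lower bound on the iteration count of SCONE.

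Maps from a Gaussian to a well-separated mixture must have large derivatives [Salmona et al., 2022; Tam et al., 2026]. Lipschitz constants multiply under composition, so these results constrain the number of factors only logarithmically. Remark 3 shows that short compositions do exist in our example.

Several tools below are classical. Inequality (7) is the basic estimate for a gradient step [Nesterov, 2004]. Lemma 2(ii) is a continuum form of the fact that a unit electrical current is at most one on each edge of a network [Lyons and Peres, 2016]. The upper bound for $d\ge2$ uses a logarithmic estimate in the manner of Beale, Kato and Majda [1984].

## 4 Lower bound proof

Fix $r=2d+2$, and let $D_k(x)$ be the closed ball of radius $k/B$ about $x$. If $W>0$ is periodic and $|\nabla W|\le BW$, then $W/W(x)\in[e^{-k},e^k]$ on $D_k(x)$, and consequently $\|W\|_\infty\lesssim\|W\|_1$. This applies to $\pi$. We have
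$$
e^{-dB}\le\pi\lesssim1,\qquad \tau\gtrsim1. \tag{8}
$$
For the last bound, let $x_0$ maximize $\pi$. Then $\pi\ge1/e$ on $D_1(x_0)$, so the $1$-Lipschitz function $\operatorname{dist}(\cdot,x_0)$ has variance $\gtrsim1$ under $\nu$.

We use the following standard estimate. It follows from Theorems 9.11 and 9.20 of Gilbarg and Trudinger [2001] and the Sobolev embedding, after a dilation by $B$ makes the drift at most one.

**Theorem 1 (Interior estimate).** *For $u\in W^{2,r}(D_4(x))$,*
$$
\|u\|_{C^{1,1/2}(D_2(x))}+\|\nabla^2u\|_{L^r(D_2(x))}\lesssim\|u\|_{L^1(D_4(x))}+\|\mathcal Pu\|_{L^r(D_4(x))}.
$$

When only derivatives of $u$ are estimated, we may subtract a constant and replace $\|u\|_{L^1(D_4(x))}$ by $\|\nabla u\|_{L^2(D_4(x))}$.

**Lemma 2 (Global estimates).** *On the interval, impose Neumann conditions throughout.*

*(i) Every $u\in W^{2,r}(\Omega)$ satisfies $\operatorname{osc}u+\|\nabla u\|_{0,1/2}\lesssim\tau\|\mathcal Pu\|_r$.*

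*(ii) Let $|\zeta|\le1$ and $\int\zeta\,dx=0$. Let $G$ solve $\nabla\cdot(\pi\nabla G)=\zeta$ with $\nu(G)=0$, so that $\int\zeta\chi\,dx=\nu(G\,\mathcal P\chi)$ for $\chi\in W^{2,r}(\Omega)$. Then*
$$\|\pi\nabla G\|_\infty\lesssim1,\qquad \nu(|G|)\lesssim\tau .$$
*If $d=1$, the same holds for $\zeta=\delta_y-\delta_{y'}$, where $y,y'$ are interior points.*

*Proof.* (i) Let $g=\mathcal Pu$, and let $w$ be the mean-zero solution of $\Delta w=g-\int g\,dx$. Then $\|w\|_{C^1}\le C\|g\|_r$. The function $z=u-w$ satisfies $\mathcal Pz=\int g\,dx-q\cdot\nabla w$, so $\|\mathcal Pz\|_\infty\lesssim\|g\|_r$.

The Markov semigroup $P_t=e^{t\mathcal P}$ satisfies
$$
\|z-P_tz\|_\infty\le t\|\mathcal Pz\|_\infty,\qquad
\|P_tz-\nu(z)\|_{L^2(\nu)}\le e^{-t/\tau}\,\tau\|\mathcal Pz\|_\infty .
$$
Take $t=dB\tau$ and use (8). This gives $\|u-\nu(z)\|_1\lesssim\tau\|g\|_r$, and Theorem 1 completes the proof.

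(ii) Choose $\chi$ with $\mathcal P\chi=\operatorname{sign}G-\nu(\operatorname{sign}G)$. By (i), $\nu(|G|)=\int\zeta\chi\le\operatorname{osc}\chi\lesssim\tau$.

Let $m=\max\pi|\nabla G|$ be attained at $x_0$, and put $\pi_0=\pi(x_0)$. On $D_4(x_0)$, the values of $G$ lie in an interval $[b_1,b_2]$ of length $\lesssim m/\pi_0$. Testing the equation with the truncation of $G$ to this interval gives
$$\int_{\{b_1\le G\le b_2\}}\pi|\nabla G|^2\,dx\le b_2-b_1 .$$
Hence $\|\nabla(\pi_0G)\|_{L^2(D_4(x_0))}^2\lesssim m$. On the same ball, $|\mathcal P(\pi_0G)|=\pi_0|\zeta|/\pi\le e^4$. Theorem 1 gives $m\lesssim\sqrt m+1$, so $m\lesssim1$.

For $\zeta=\delta_y-\delta_{y'}$, the bound on $\nu(|G|)$ has the same proof. The function $\pi G'$ takes two values that differ by one. On the interval one of them is zero, and on the circle they have opposite signs because $\int G'=0$. Thus $|\pi G'|\le1$. ∎

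The next lemma is the main estimate. It needs no pointwise upper bound on $f_n$ and no quantitative lower bound on the Jacobian of $S_n$.

**Lemma 3 (One step).** *Suppose that step $n$ is admissible and that $f_n,f_{n+1}\ge-7dB$. Put $\theta=h_n\|f_n-\nu(f_n)\|_r$. Then $\theta\lesssim h_n$, and*
$$
\mathrm{TV}\big((S_n)_\sharp\nu,\nu\big)\lesssim\theta,\qquad
\operatorname{osc}(\phi_{n+1}-\phi_n)\lesssim
\begin{cases}\tau\theta,&d=1,\\ 1+\tau\theta,&d\ge2.\end{cases}
$$

*Proof.* Write $u,S,J,f,\tilde f$ for $u_n,S_n,J_n,f_n,f_{n+1}$, so that $\theta=\|\mathcal Pu\|_r$. By (8), $\int e^f\,dx\le e^{dB}$. The set $\{f>dB+t\}$ therefore has measure at most $e^{-t}$, and likewise for $\tilde f$. With the assumed lower bounds, this gives
$$
\|f\|_r+\|\tilde f\|_r+|\nu(f)|+|\nu(\tilde f)|\lesssim1. \tag{9}
$$
In particular, $\theta\lesssim h_n$. If $\theta\ge1$, the other claims follow from (9) and Lemma 2(i). If $\theta=0$, then $S=\mathrm{Id}$. So assume $0<\theta<1$. By (5) and Lemma 2(i),
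$$
\|\nabla u\|_\infty\lesssim\min\{1,\tau\theta\}. \tag{10}
$$

*Step 1: slow points.* Define
$$E(x)=\sup_{D_2(x)}|\nabla u|+\|\nabla^2u\|_{L^r(D_2(x))}.$$
Theorem 1 gives
$$
E(x)\lesssim\|\nabla u\|_{L^2(D_4(x))}+\theta. \tag{11}
$$
Call $x$ *slow* if $E(x)\le1/B$. For such $x$, expanding the determinant and $(\pi\circ S)/\pi$ on $D_2(x)$ gives
$$|J-1-\mathcal Pu|\lesssim|\nabla u|^2+|\nabla^2u|^2+|\nabla^2u|^{d+1}.$$
Since $r=2(d+1)\ge4$ and $E(x)\le1$, it follows that
$$
\|J-1\|_{L^2(D_2(x))}\lesssim\theta+E(x)^2. \tag{12}
$$

If $x$ is slow, the map $z\mapsto x-\nabla u(z)$ sends $D_1(x)$ into itself. Brouwer's theorem and the injectivity of $S$ show that $S^{-1}(x)\in D_1(x)$.

Let $\mathcal X$ be a maximal $1/B$-separated set of slow points of $\Omega$. It has $\lesssim1$ elements. The balls $D_2(x)$, $x\in\mathcal X$, cover every $z$ for which $z$ or $S(z)$ is slow.

*Step 2: total variation.* For Lipschitz $H\ge0$, integration by parts gives
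$$
\begin{aligned}
\nu(H|\nabla u|^2)&=-\nu\big((u-\min u)(H\,\mathcal Pu+\nabla H\cdot\nabla u)\big)\\
&\le\tfrac d2\big(\|\pi H\|_\infty\,\theta+\|\pi\nabla H\|_\infty\|\nabla u\|_\infty\big).
\end{aligned}\tag{13}
$$
Take $H=1$ and use (8) and (11). We obtain $\pi(x)(\theta+E(x)^2)\lesssim\theta$ for every $x$.

The measure $(S^{-1})_\sharp\nu$ has density $J\pi$, so $\mathrm{TV}(S_\sharp\nu,\nu)=\nu((1-J)_+)$. Points that are not slow have $\pi\lesssim\theta$, and contribute $\lesssim\theta$ to this integral. By (12), each ball $D_2(x)$ with $x\in\mathcal X$ contributes $\lesssim\pi(x)(\theta+E(x)^2)\lesssim\theta$. This proves the total variation bound.

*Step 3: testing the change in the residual.* We claim that every Lipschitz $G$ with $\pi|\nabla G|\le1$ and $\nu(|G|)\le\tau$ satisfies
$$
\big|\nu\big(G(\tilde f-f)\big)\big|\lesssim\tau\theta. \tag{14}
$$

The weight $W=1+\pi|G|$ satisfies $|\nabla W|\le BW$, so $\|W\|_\infty\lesssim\tau$. By (10) and (13) with $H=|G|$, we have $\int W|\nabla u|^2dx\lesssim\tau\theta$. By (11), there is then a number $M=B^C\tau\theta$ such that
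$$
W(x)\big(\theta+E(x)^2\big)\le M/B^2\qquad\text{for all }x. \tag{15}
$$
In particular, every point where $\pi|G|\ge M$ is slow. Put
$$G_1=\operatorname{sign}(G)\,\big(|G|-M/\pi\big)_+ .$$
Then $G_1$ vanishes outside the slow set, $\pi|G-G_1|\le M$, and $\pi|\nabla G_1|\le1+BM$. By (9), the contribution of $G-G_1$ to (14) is $\lesssim M$.

For $G_1$, a change of variables and (3) give
$$
\nu\big(G_1(\tilde f-f)\big)=\nu\big((G_1\circ S-G_1)f\big)+\nu\Big((G_1\circ S)\big(f(J-1)-J\log J\big)\Big).
$$
Both integrands vanish outside the balls $D_2(x)$, $x\in\mathcal X$. On such a ball, $S$ moves points by at most $1/B$. Using (10), we find there that
$$
\pi|G_1\circ S-G_1|\le e(1+BM)|\nabla u|\lesssim\tau\theta,\qquad \pi|G_1\circ S|\lesssim W(x).
$$
The first integral is thus $\lesssim\tau\theta$ by (9). For the second, use $|J\log J|\le|J-1|+|J-1|^2$ together with Cauchy–Schwarz, (9) and (12). Each ball contributes $\lesssim W(x)(\theta+E(x)^2)$, which is $\lesssim\tau\theta$ by (15). This proves (14).

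*Step 4: the change in the potential.* Let $\chi=\phi_{n+1}-\phi_n$, normalized so that $\int\chi\,dx=0$. For $\zeta$ and $G$ as in Lemma 2(ii), apply (14) to $G/B^C$. This gives
$$\Big|\int\zeta\chi\Big|=\big|\nu\big(G(\tilde f-f)\big)\big|\lesssim\tau\theta .$$
If $d=1$, take $\zeta=\delta_y-\delta_{y'}$ to obtain $\operatorname{osc}\chi\lesssim\tau\theta$.

If $d\ge2$, take $\zeta=\frac12(\operatorname{sign}\chi-\int\operatorname{sign}\chi\,dx)$ to obtain $\|\chi\|_1\lesssim\tau\theta$. Since $\|\mathcal P\chi\|_r\lesssim1$ by (9), Theorem 1 gives $\|\chi\|_\infty\lesssim1+\tau\theta$. ∎

We can now bound the progress of any admissible schedule.

**Theorem 2 (Lower bound for all step sizes).** *Let $\mu\ne\nu$ and put $\kappa=\operatorname{osc}(\phi_0)/\tau$. There is $C=C(d)$ such that, after any $n$ admissible steps,*
$$
\mathrm{TV}(\mu_n,\nu)\ge\mathrm{TV}(\mu,\nu)-\frac{B^C\,n}{\kappa^2\tau}.
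$$
*Moreover, if $n\le\kappa^2\tau/B^C$, then $\operatorname{osc}f_n\ge\kappa/B^C$.*

*Proof.* Put $\Lambda=\operatorname{osc}\phi_0=\kappa\tau$ and $L=7dB$. By (2), $\|f_0\|_\infty\le2dB$, so Lemma 2(i) gives $\kappa\lesssim1$. Let $N=\kappa^2\tau/B^{C_0}$, where $C_0=C_0(d)$ is large. In particular, we may assume $Nd/\Lambda\le1/2$.

We prove by induction that, for $n\le N$,
$$
\Sigma_n\le\Lambda/2\qquad\text{and}\qquad f_k\ge-L\quad(k\le n). \tag{16}
$$
This holds for $n=0$. Assume it for $n$, where $n+1\le N$ and step $n$ is admissible.

For $k\le n$ we have $\operatorname{osc}\phi_k\ge\Lambda/2$, so (5) gives
$$
h_k\le d/\Lambda,\qquad \sum_{k\le n}h_k\le\tfrac12. \tag{17}
$$
By (6), every trajectory satisfies
$$\sum_{k\le n}|\nabla u_k(X_k)|^2\le\frac d\Lambda\cdot3\Lambda=3d .$$
Let $y_k=\min\{f_k(X_k),0\}$. Since $0\le h_k\le1$ and $\nu(f_k)\ge-L$, equations (3) and (5) imply
$$y_{k+1}\ge y_k-h_kL-\tfrac B2|\nabla u_k(X_k)|^2 .$$
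Summing gives
$$f_{n+1}\ge-2dB-\tfrac12L-\tfrac32dB=-L .$$

Lemma 3 now applies to each step $k\le n$, with $\theta\lesssim h_k\lesssim1/\Lambda$. Hence
$$\Sigma_{n+1}\lesssim(n+1)(1+\tau/\Lambda)\lesssim N/\kappa=\Lambda/B^{C_0}.$$
The implied exponent does not depend on $C_0$. So $\Sigma_{n+1}\le\Lambda/2$ when $C_0$ is large enough, which closes the induction.

For $n\le N$, (16) and Lemma 2(i) give $\Lambda/2\le\operatorname{osc}\phi_n\lesssim\tau\operatorname{osc}f_n$. This is the second assertion.

Total variation is invariant under bijections, so
$$\mathrm{TV}(\mu_{k+1},\nu)\ge\mathrm{TV}(\mu_k,\nu)-\mathrm{TV}\big((S_k)_\sharp\nu,\nu\big).$$
By Lemma 3 and (17), the last term is $\lesssim1/(\kappa\tau)\lesssim1/(\kappa^2\tau)$ for $k+1\le N$. This proves the first assertion for $n\le N$. For $n>N$ it is trivial once $C\ge C_0$. ∎

Sources with a substantial value of $\kappa$ can be found near any given source.

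**Corollary 1 (Hard sources).** *For every source $\mu$, including $\mu=\nu$, and every $\epsilon\in(0,1]$, there is a source whose score $p'$ satisfies $\|p'-p\|_{0,1/2}\le\epsilon$ and from which every admissible schedule has*
$$\operatorname{osc}f_n\ge\epsilon/B^C\qquad\text{for all }n\le\epsilon^2\tau/B^C .$$

*Proof.* Let $\mathcal P\psi=-\psi/\tau$, with $\|\nabla\psi\|_{0,1/2}=1$. Lemma 2(i) gives $1\lesssim\|\psi\|_r\le\operatorname{osc}\psi$. Replacing $\rho_0$ by the density proportional to $e^{\epsilon\psi}\rho_0$ changes $\phi_0$ by $-\epsilon\tau\psi$. One of these two sources therefore has $\kappa\ge\frac\epsilon2\operatorname{osc}\psi\gtrsim\epsilon$. Apply Theorem 2 with $B+1\le B^2$ in place of $B$. ∎

**Remark 2 (Low temperature).** Let $\pi\propto e^{-\beta U}$ for a fixed smooth $U$ on the torus. Then one can take $B=O(\beta)$ for $\mu=\nu$. As $\beta\to\infty$, $\beta^{-1}\log\tau$ converges to the critical barrier height $H$ of $U$ [Holley et al., 1989]. Corollary 1 thus gives a lower bound of $e^{\beta(H-o(1))}$ steps, even from sources whose scores are polynomially close to $q$.

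## 5 Convergence proof

The same one-step estimate gives a matching upper bound in dimension one.

**Theorem 3 (Global convergence).** *For every source and target there is a constant step size $h>0$ for which all steps are admissible and, for each $\varepsilon\in(0,1]$, $\operatorname{osc}f_n\le\varepsilon$ whenever*
$$
n\ge B^C\log(2/\varepsilon)\cdot
\begin{cases}\tau,&d=1,\\ \tau^2e^{C\operatorname{osc}f_0},&d\ge2.\end{cases}
$$

*Proof for $d=1$.* Let $h=1/(B^{C_0}\tau)$ with $C_0$ large, so that $h\le 1$, and let $m=\lceil2/h\rceil$. Put $A=\operatorname{osc}f_0\le2B$. We show by induction that
$$
\operatorname{osc}f_n\le(1-h)^nA+A/4\qquad(n\le m). \tag{18}
$$

Assume (18) up to some $n<m$. For $k\le n$, Lemma 2(i) and (1) give
$$\operatorname{osc}\phi_k+\|v_k\|_\infty\lesssim\tau A,\qquad |v_k'|\le2A+B|v_k| .$$
Thus $|hv_k'|\le1/2$ for large $C_0$, and these steps are admissible. By (4),
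$$|Q_k|\le|hv_k'|^2+\tfrac B2|hv_k|^2\lesssim h^2(A^2+v_k^2).$$

Since $f_k\ge-4B$ for $k\le n$, Lemma 3 gives $\Sigma_n\lesssim n\tau hA\lesssim\tau A$. By (6), every trajectory satisfies
$$\sum_{k\le n}|Q_k(X_k)|\lesssim hA^2+h\tau A\lesssim h\tau A .$$
This sum is at most $A/8$ when $C_0$ is large. Iterating (3) along two trajectories and subtracting proves (18) for $n+1$.

At $n=m$ we obtain $\operatorname{osc}f_m\le(e^{-2}+\frac14)A\le A/2$. The argument used the source only through the bound $A\le2B$, so it can be restarted from $\mu_m$. The error halves every $m\lesssim\tau$ steps, and (18) controls it in between.

*Proof for $d\ge2$.* We use the classical estimates for $\Delta w=g-\int g\,dx$ on the torus:
$$
\|\nabla^2w\|_{0,1/2}\le C[g],\qquad
\|\nabla^2w\|_\infty\le CA\log\big(e+[g]/A\big)\quad\text{if }\|g\|_\infty\le A. \tag{19}
$$
Both follow because the $j$th Littlewood–Paley piece of $\nabla^2w$ is bounded by $C\min\{\|g\|_\infty,2^{-j/2}[g]\}$.

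By Lemma 2(i) and (8), we can choose $K=B^C\tau$ so that $K$ exceeds a large constant depending on $d$, $[f_0]\le e^K$, and
$$B\|v_n\|_\infty+[q\cdot v_n]\le K\operatorname{osc}f_n .$$
With $C_1=C_1(d)$ to be fixed, define
$$
A_n=(1-h/2)^n(1+\operatorname{osc}f_0),\qquad Y_0=K,\qquad Y_{n+1}=(1+C_1hA_n)Y_n .
$$
Then $Y_n\le Y_*:=Ke^{2C_1A_0}$. Take $h=c/(A_0Y_*^2)$ with $c=c(d)$ small. We claim that
$$
\operatorname{osc}f_n\le A_n,\qquad [f_n]\le A_ne^{Y_n}. \tag{20}
$$

This holds for $n=0$. Assume it for $n$, and put $\eta=hA_nY_n\le c$. Apply (19) to the two terms in $\Delta\phi_n=(f_n-\nu(f_n))-q\cdot v_n$. We get
$$
B\|\nabla u_n\|_\infty+\|\nabla^2u_n\|_\infty\le C\eta,\qquad [\nabla^2u_n]\le ChA_ne^{Y_n}.
$$
So the step is admissible, $S_n^{-1}$ is $(1+C\eta)$-Lipschitz, and $\operatorname{osc}Q_n\le C\eta^2\le hA_n/2$.

The first bracket in (4) has Hölder seminorm at most $C\eta[\nabla^2u_n]$. The second has gradient
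$$(I+\nabla^2u_n)(q\circ S_n-q)-(\nabla q)\nabla u_n,$$
which is bounded by $CB\|\nabla u_n\|_\infty\le ChKA_n$. For small $c$ and large $K$, therefore,
$$[Q_n]\le ChA_n\big(\eta e^{Y_n}+K\big)\le\tfrac h2A_ne^{Y_n}.$$

Now (3) gives $\operatorname{osc}f_{n+1}\le A_{n+1}$ and $[f_{n+1}]\le(1+C\eta)A_{n+1}e^{Y_n}$. The last constant $C$ does not depend on $C_1$, and choosing $C_1=C$ proves (20). Finally, $A_n\le\varepsilon$ for $n\ge(2/h)\log(A_0/\varepsilon)$. ∎

Theorem 3 and Corollary 1 together give a two-sided bound.

**Corollary 2 (Worst-case complexity).** *Fix a target, and let $B\ge2$ bound $1+|q|$ and $|\nabla q|$. Let $N(\varepsilon)$ be the least $n$ such that, from each source with $\|p-q\|_{0,1/2}\le1$, some admissible schedule achieves $\operatorname{osc}f_n\le\varepsilon$. Then, for $0<\varepsilon\le B^{-C}$,*
$$B^{-C}\tau\le N(\varepsilon)\le B^C\tau^{\min\{d,2\}}\log(1/\varepsilon).$$

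## 6 The bimodal example

Let $\gamma$ be the standard Gaussian density. On $[-5a,5a]$, consider
$$\rho_0(x)\propto\gamma(x),\qquad \pi(x)\propto w\,\gamma(x+a)+(1-w)\,\gamma(x-a),$$
with $v_n(\pm5a)=0$. The case $a=2$, $w=1/2$ is the test problem in Appendix C.1 of Chandramoorthy et al. [2023]. Let $N(a,w)$ be the least number of admissible steps, over all schedules, that achieves $\mathrm{TV}(\mu_n,\nu)\le1/2$.

**Theorem 4 (Equal and unequal weights).** *There is an absolute constant $C$ such that, for each fixed $w\in(0,1)$ and all sufficiently large $a$,*
$$
a^{-C}e^{a^2/2}\le N(a,w)\le a^Ce^{a^2/2}\quad\text{if }w\ne\tfrac12,
\qquad\qquad N(a,\tfrac12)\le a^C .
$$

*Proof.* The iteration commutes with affine changes of variable. We have $|p|,|q|\le6a$ and $|q'|\le1+a^2$. Rescaling to $[0,1]$ therefore gives $B\le a^C$, and changes $\tau$, $\phi_0$ and $v_0$ by powers of $10a$. We compute in the original coordinate.

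*Upper bounds.* Fix a point $x_0$, and let $m(y)$ be the target mass on the side of $y$ that does not contain $x_0$. Cauchy–Schwarz and Fubini's theorem give
$$\nu\big((\chi-\chi(x_0))^2\big)\le10a\int\chi'(y)^2m(y)\,dy ,$$
so $\tau\le10a\sup(m/\pi)$.

Take $x_0=0$. For $|y|\le a$ we have $\pi(y)\ge\min\{w,1-w\}\gamma(a)$. For $|y|\ge a$ the density decreases away from the origin, so $m/\pi\le4a$. Hence, for large $a$,
$$
\tau\le a^Ce^{a^2/2}, \tag{21}
$$
and Theorem 3 gives the upper bound for general $w$.

If $w=1/2$, then by induction $f_n$ is even and $v_n$ is odd. Thus $v_n(0)=0$, and the iteration on $[0,5a]$ is (1) for the conditioned source and target. On this half interval, $\pi$ is within a factor of two of a multiple of $\gamma(x-a)$. Taking $x_0=a$ gives $m/\pi\le8a$, so the relaxation time there is $O(a^2)$. Theorem 3 gives $N(a,\frac12)\le a^C$.

*Lower bound.* Up to an additive constant, $f_0$ equals
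$$g(x)=-\log\big(we^{-ax}+(1-w)e^{ax}\big).$$
For $x<0$,
$$g(x)=-a|x|-\log w-\log\Big(1+\tfrac{1-w}{w}e^{-2a|x|}\Big).$$
As $a\to\infty$, Gaussian tail bounds give $\nu(x<0)\to w$ and $\mathbb E_\nu[\,a|x|\mid x<0\,]=a^2+o(1)$. The last logarithm is bounded and tends to zero in probability. The same argument applies for $x>0$, so
$$
\begin{aligned}
\mathbb E_\nu[g\mid x<0]&=-a^2-\log w+o(1),\\
\mathbb E_\nu[g\mid x>0]&=-a^2-\log(1-w)+o(1).
\end{aligned}
$$
Integrating (1) gives the flux through the origin:
$$
\pi(0)v_0(0)=\int_{-5a}^0\big(g-\nu(g)\big)\,d\nu\ \longrightarrow\ w(1-w)\log\frac{1-w}{w}.
$$
The limit is nonzero when $w\ne1/2$, and $\pi(0)=(1+o(1))\gamma(a)$. Theorem 1 gives $|v_0(0)|\le a^C(\operatorname{osc}\phi_0+1)$, so $\operatorname{osc}\phi_0\ge a^{-C}e^{a^2/2}$. By (21),
$$\kappa^2\tau=(\operatorname{osc}\phi_0)^2/\tau\ge a^{-C}e^{a^2/2}.$$
Finally, $\mathrm{TV}(\mu,\nu)\to1$, as the set $[-a/2,a/2]$ shows. Theorem 2 completes the proof. ∎

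For unequal weights and large $a$, the bound on $\operatorname{osc}\phi_0$ and (5) show that the first undamped update is not a diffeomorphism, even with an exact solve. The contrast between equal and unequal weights seen in the original experiments is therefore present in the exact method at large separation.

**Remark 3 (Short compositions exist).** On $[0,1]$, the increasing transport map $T$ satisfies $\operatorname{osc}\log T'\le2B$. Let $m=\lceil3B\rceil$, and let $T_j$ be the increasing diffeomorphism with $T_j'\propto(T')^{j/m}$. The $m$ maps $T_{j+1}\circ T_j^{-1}$ compose to $T$, and their derivatives lie in $[1/2,2]$. Polynomially many well-conditioned gradient steps thus solve the bimodal example exactly. The exponential cost comes from taking those steps in the Newton direction.

## 7 Discussion

On an interval or torus, damping makes SCONE globally convergent. In fixed dimension, and up to polynomial factors in $B$, no admissible schedule brings its worst-case step count below the Langevin relaxation time.

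**Higher dimensions:** The exponent of $\tau$ in Theorem 2 cannot be improved in any dimension, since densities that depend on one coordinate reduce to the case $d=1$. For a general target with $d\ge2$, Corollary 2 leaves a gap between $\tau$ and $\tau^2$. In dimension one, (6) controls the whole remainder $Q_n$. In higher dimensions it does not control $\nabla v_n$ at points where $v_n$ vanishes. We have not tracked the dependence of $C$ on $d$.

**Modified iterations:** The lower bound uses the exact Newton direction, a step size common to all points, and an invertible update $\mathrm{Id}+h_nv_n$. It does not cover regularized solves, which the original experiments use for unequal weights. Nor does it cover updates that integrate $v_n$ as a flow. A variant that overcomes the bound must give up at least one of these three properties.

## References

J. T. Beale, T. Kato, and A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. *Communications in Mathematical Physics*, 94:61–66, 1984.

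N. Chandramoorthy, F. Schäfer, and Y. Marzouk. Score operator Newton transport. arXiv:2305.09792, 2023. Equation and appendix numbers refer to the version of March 2024.

O. Chehab, A. Korba, A. Stromme, and A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. arXiv:2410.09697, 2024.

J. Chemseddine, C. Wald, R. Duong, and G. Steidl. Neural sampling from Boltzmann densities: Fisher–Rao curves in the Wasserstein geometry. arXiv:2410.03282, 2024.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *Advances in Neural Information Processing Systems*, 33, 2020.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, 83:333–347, 1989.

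Z. Li, Y. Wang, P. Giaretta, and N. Azizan. Newton matching for generative modeling: a unified framework for fine-tuning and sampling. arXiv:2609.05727, 2026.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

B. Máté and F. Fleuret. Learning interpolations between Boltzmann densities. *Transactions on Machine Learning Research*, 2023.

D. McBride, P. Khandagale, C. Garcia-Cardona, and Y. T. Lin. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *Advances in Neural Information Processing Systems*, 35, 2022.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

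Y. Wang and W. Li. Information Newton's flow: second-order optimization method in probability space. arXiv:2001.04341, 2020.
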